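# Price-Based Bandwidth Allocation in Ad Hoc Networks: A Short Convergence Proof under Lipschitz Demand

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Qiu and Marbach proposed an algorithm by which the users of an ad hoc network adjust their rates and their prices for relaying traffic. We give a short, self-contained proof that it converges to the socially optimal allocation. The external demand is the one for which prices follow the gradient of their Lyapunov function. The step sizes are below $2/L$, where $L$ is any Lipschitz constant of that gradient. The convergence proof consists of three substitutions into one inequality and a closed form for the allocation rule. It needs no differentiation and no duality theorem.**

## I. Introduction

The nodes of an ad hoc network depend on each other to forward packets, and forwarding consumes bandwidth that a node could use itself. Qiu and Marbach [1] let every user charge for this service. Their main result is that an iterative adjustment of prices and rates converges to the allocation with the largest total utility. In the limit of very elastic demand, every user also ends up maximizing its own net benefit.

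The analysis in [1] has three stages. A Lyapunov argument taken from Kelly *et al.* [2] shows that the price increments vanish. A residual function for the three-case allocation rule is then shown to tend to zero; this step is called non-trivial and is deferred to the thesis [3]. Finally, limit points are matched with a Lagrangian characterization of the optimum. For wired networks, which have no relaying rule, the price recursion can be analyzed as in Low and Lapsley [4] or by Uzawa's argument [5]. Both approaches draw on the theory of convex programming.

We show that one elementary fact suffices: at given prices, every user prefers its demand to any other rate. Summed over the users, this is a single inequality with a free rate vector $z$, and we use it three times.

- Taking $z$ to be the demand at other prices shows that a potential decreases.
- Taking $z=0$ bounds the prices.
- Taking $z$ feasible gives optimality and uniqueness.

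In addition, we write the allocation rule as two minima. An iteration is then a continuous function of the prices, and the residual function is no longer needed.

The plan of following a monotone potential to its limit points is that of [1] and [4], and we do not claim it as new. Our contribution is to carry it out without the theorems on which those proofs rest, for the whole step size range of [1].

Section II gives the model and the theorem, and makes explicit two hypotheses that [1] leaves implicit. Section III discusses earlier proofs, and Section IV contains ours. Section V shows by examples that the two hypotheses cannot simply be dropped. Section VI proves that the prices converge as well.

## II. Pricing Model

There are $N$ users. User $n$ has capacity $C_n>0$, and its traffic is relayed by a fixed set $r_n$ of other users. Let $G(n)=\{m: n\in r_m\}$ be the set of users that $n$ serves. User $n$ charges $\mu_n\ge0$ per unit of relayed flow, and pays $\lambda_n=\sum_{m\in r_n}\mu_m$ per unit of its own flow. We orient the routing matrix $A$ so that

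$$(Az)_n=z_n+\sum_{m\in G(n)}z_m,\qquad\text{and hence}\qquad (A^T\mu)_n=\mu_n+\lambda_n .$$

Norms are Euclidean, and vector inequalities are componentwise.

### A. Utility and Demand Functions

We require less of the utilities than [1], where they are also twice differentiable.

*Assumption 1:* Each $U_n$ is continuous and strictly concave on $[0,C_n]$, and $U_n(0)=0$.

The demand of user $n$ at a unit price $p\geq 0$ is the unique maximizer

$$D_n(p)=\arg\max_{0\le z\le C_n}\{U_n(z)-pz\}.$$

*Lemma 1:* The function $D_n$ is nonincreasing and continuous.

*Proof:* Adding the optimality inequalities at $p$ and $q$ gives $(q-p)(D_n(p)-D_n(q))\ge0$. If $p^j\to p$, then every limit point of the bounded sequence $D_n(p^j)$ is a maximizer at $p$, and so equals $D_n(p)$. ■

### B. External Demand Function

Put $d_n(\mu)=D_n(\mu_n+\lambda_n)$. The external demand and the excess demand at user $n$ are

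$$I_n(\mu)=\sum_{m\in G(n)}d_m(\mu),\qquad g_n(\mu)=d_n(\mu)+I_n(\mu)-C_n. \tag{1}$$

Thus $g(\mu)=Ad(\mu)-C$.

In [1], $I_n$ is described in words rather than by a formula. The convergence analysis there rests on the Lyapunov function

$$\Phi(\mu)=\sum_n\int_0^{\mu_n+\lambda_n}D_n(\zeta)\,d\zeta-\mu\cdot C,$$

whose gradient is $g$. Formula (1) is the only choice for which the price update of [1] is driven by $\nabla\Phi$, and we adopt it throughout. We make no convergence claim for other models of the external demand.

### C. User and System Optimization Problems

With the other prices $\mu_{-n}$ fixed, user $n$ chooses its own rate $x_n$, its relay rate $y_n$ and its price $\mu_n$ according to

$$USER:\quad \max\ U_n(x_n)-\lambda_nx_n+\mu_ny_n$$

$$\text{subject to}\quad x_n+y_n\le C_n,\quad y_n\le I_n(\mu_n,\mu_{-n}),\quad x_n,y_n,\mu_n\ge0 .$$

Following [1], we call $I_n$ elastic with constant $L_n>0$ if, wherever $I_n>0$, its right derivative $\partial^+I_n$ in $\mu_n$ exists and $I_n\le L_n|\partial^+I_n|$. The claim of [1] about net benefits concerns the limit $L_n\to0$.

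The social welfare is $W(z)=\sum_nU_n(z_n)$, and the system problem is

$$SYSTEM:\quad \max\ W(z)\quad\text{subject to}\quad Az\le C,\quad z\ge0 .$$

### D. Iterative Algorithm

The algorithm of [1] starts from any $\mu^0\ge0$. At step $k\ge1$, with all right-hand sides evaluated at $\mu^{k-1}$, it sets

$$(x_n^k,y_n^k)=\begin{cases}(d_n,\ C_n-d_n)&\text{if } d_n+I_n\ge C_n,\\ (D_n(\lambda_n),\ I_n)&\text{else if } D_n(\lambda_n)+I_n<C_n,\\ (C_n-I_n,\ I_n)&\text{otherwise,}\end{cases} \tag{2}$$

$$\mu_n^k=[\mu_n+\alpha_ng_n]^+ , \tag{3}$$

where $[a]^+=\max\{a,0\}$. We write $e^k=(x^k,y^k,\mu^k)$.

*Assumption 2:* For some $L>0$ we have $\|g(\mu)-g(\nu)\|\le L\|\mu-\nu\|$ for all $\mu,\nu\ge0$, and $0<\alpha_n<2/L$ for all $n$.

This is the step size condition of [1, Proposition 2], with the same $L$. Such an $L$ exists if $U_n''\le-\sigma<0$ on $[0,C_n]$ for all $n$. Indeed, $D_n$ is then the inverse of $U_n'$, extended by constants. It is therefore $1/\sigma$-Lipschitz, and $L=\|A\|^2/\sigma$ works. The existence of $L$ is stated as a lemma in [1], but strict concavity does not guarantee it (Section V-B).

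### E. Results

*Theorem 1:* Let the external demand be given by (1), and let Assumptions 1 and 2 hold. Then the following hold for every $\mu^0\ge0$.

(a) The sequence $(e^k)$ is bounded, and $\|\mu^{k+1}-\mu^k\|\to0$.

(b) Every limit point $(x^*,y^*,\mu^*)$ of $(e^k)$ satisfies, for all $n$,

$$x_n^*=D_n(\mu_n^*+\lambda_n^*),\qquad y_n^*=I_n(\mu^*),\qquad x_n^*+y_n^*\le C_n,$$

and $\mu_n^*=0$ if $x_n^*+y_n^*<C_n$.

(c) $SYSTEM$ has a unique solution, and $x^k$ converges to it.

(d) At a limit point, no feasible choice in $USER$ with price at most $\mu_n^*$ improves the net benefit of user $n$. If $I_n$ is elastic with constant $L_n$, then no feasible choice improves it by more than $L_nC_n$.

Parts (a)–(c) contain Propositions 2–4 and Corollary 1 of [1]. Part (d) is a quantitative form of the claim that users maximize their net benefit as $L_n\to0$.

## III. Convergence Proofs for Wired Networks

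The recursion (3) is the dual gradient method, which has two standard analyses.

The first is that of Low and Lapsley [4]. It shows that the dual function is differentiable with a Lipschitz gradient, applies the convergence theory of gradient projection, and returns to the rates by duality. The more recent analyses [6], [7] give rates of convergence, and they too rely on the existence of an optimal multiplier.

The second is Uzawa's [5], and it is the shortest we know. It takes a multiplier from the Kuhn–Tucker theorem and shows that the prices never move away from it. Granted that theorem, the computation is about as short as ours, but it requires step sizes below $2\sigma/\|A\|^2$. Assumption 2 allows any Lipschitz constant on the orthant, which may be smaller than $\|A\|^2/\sigma$. The usual way to cover that range is to add the Baillon–Haddad theorem on convex sets [8], [9].

| Argument | Results it relies on | Treatment of rule (2) |
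|---|---|---|
| Qiu–Marbach | Lyapunov argument and Lagrangian characterization from [2] | Residual lemma, deferred to [3] |
| Low–Lapsley | Differentiability of the dual, gradient projection theorem, duality | None |
| Uzawa, for every $L$ | Kuhn–Tucker theorem, Baillon–Haddad theorem | None |
| Theorem 1(a)–(c) | Bolzano–Weierstrass theorem | Two minima |

Two of our steps are known devices, and we prove both in place. The subdivision of a segment in Proposition 1 appears in [9, proof of Theorem 3.1]. The comparison in Proposition 3 is the Lagrangian sufficiency argument [10]. We have not consulted the thesis [3] or the later journal article [11], so our comparison is with the proof as presented in [1].

## IV. Convergence Analysis

The hypotheses of Theorem 1 are in force in this section. For $\mu\ge0$ and $0\le z\le C$,

$$W(z)-\mu\cdot(Az-C)=\mu\cdot C+\sum_n\big(U_n(z_n)-(\mu_n+\lambda_n)z_n\big).$$

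By the definition of demand, $z=d(\mu)$ is the only maximizer of this expression. Denote the maximum by $V(\mu)=W(d(\mu))-\mu\cdot g(\mu)$. Then

$$\boxed{\,V(\mu)\ \ge\ W(z)-\mu\cdot(Az-C),\quad\text{strictly if } z\ne d(\mu).\,} \tag{4}$$

The function $V$ is the usual dual function. It equals $-\Phi$ up to a constant, a fact we do not need.

### A. Price Increments

*Proposition 1:* The prices $\mu^k$ are bounded, and $\sum_k\|\mu^{k+1}-\mu^k\|^2<\infty$.

*Proof:* Taking $z=d(\nu)$ in (4) gives

$$V(\mu)-V(\nu)\ge(\nu-\mu)\cdot g(\nu),\qquad \mu,\nu\ge0. \tag{5}$$

Let $\delta=\mu^{k+1}-\mu^k$. Cut the segment from $\mu^k$ to $\mu^{k+1}$ into $M$ equal pieces, apply (5) to each, and use the Lipschitz bound:

$$V(\mu^k)-V(\mu^{k+1})\ \ge\ \frac1M\sum_{j=1}^M\delta\cdot g\Big(\mu^k+\frac jM\delta\Big)\ \ge\ \delta\cdot g(\mu^k)-\frac{M+1}{2M}L\|\delta\|^2 .$$

By (3), $\delta_n$ lies between $0$ and $\alpha_ng_n(\mu^k)$. Hence $\|\delta\|^2\le\alpha\,\delta\cdot g(\mu^k)$, where $\alpha=\max_n\alpha_n$. Put $c=1-\alpha L/2>0$ and let $M\to\infty$ to obtain

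$$V(\mu^k)-V(\mu^{k+1})\ \ge\ c\,\delta\cdot g(\mu^k)\ \ge\ \frac c\alpha\|\delta\|^2 . \tag{6}$$

Taking $z=0$ in (4) gives $V(\mu)\ge\mu\cdot C$. Summing (6) therefore yields, for every $K$,

$$\mu^K\cdot C+\frac c\alpha\sum_{k<K}\|\mu^{k+1}-\mu^k\|^2\le V(\mu^0).$$

Both claims follow, since $\mu^K\ge0$ and every $C_n$ is positive. ■

### B. Properties of Limit Points

We first remove the case distinction from the algorithm.

*Lemma 2:* Rule (2) can be written as

$$y_n^k=\min\{I_n,\ C_n-d_n\},\qquad x_n^k=\min\{D_n(\lambda_n),\ C_n-y_n^k\}. \tag{7}$$

*Proof:* If $d_n+I_n\ge C_n$, then (7) gives $y_n^k=C_n-d_n$, and it gives $x_n^k=d_n$ because $d_n\le D_n(\lambda_n)$. Otherwise it gives $y_n^k=I_n$ and $x_n^k=\min\{D_n(\lambda_n),C_n-I_n\}$, which is the other two cases. ■

The rates lie in $[0,C_n]$, so Proposition 1 gives Theorem 1(a).

*Proposition 2:* Every limit point $e^*=(x^*,y^*,\mu^*)$ of $(e^k)$ satisfies, for all $n$,

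$$g_n(\mu^*)\le0,\qquad \mu_n^*g_n(\mu^*)=0,\qquad y_n^*=I_n(\mu^*),\qquad x_n^*=d_n(\mu^*).$$

*Proof:* By (3), (7) and Lemma 1, we have $e^k=F(\mu^{k-1})$ for a continuous map $F$. If $e^{k_j}\to e^*$, then $\mu^{k_j-1}\to\mu^*$ by Proposition 1. Hence $e^*=F(\mu^*)$.

Evaluate all functions at $\mu^*$. The equation $\mu_n^*=[\mu_n^*+\alpha_ng_n]^+$ says that $g_n\le0$ and $\mu_n^*g_n=0$. So (7) reads

$$y_n^*=I_n,\qquad x_n^*=\min\{D_n(\lambda_n^*),\ d_n-g_n\}.$$

Both entries of the minimum are at least $d_n$. The first equals $d_n$ if $\mu_n^*=0$, and the second does if $g_n=0$. Thus $x_n^*=d_n$. ■

Since $x_n^*+y_n^*-C_n=g_n(\mu^*)$, this proves Theorem 1(b).

### C. System Properties

*Proposition 3:* At every limit point of $(e^k)$, the vector $x^*$ is the unique solution of $SYSTEM$.

*Proof:* By Proposition 2, $Ax^*-C=g(\mu^*)\le0$ and $V(\mu^*)=W(x^*)$. Any other feasible $z$ satisfies $0\le z\le Az\le C$, so (4) gives

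$$W(z)\ \le\ W(z)-\mu^*\cdot(Az-C)\ <\ V(\mu^*)=W(x^*).\qquad ■$$

As $(e^k)$ is bounded, every subsequence has a convergent further subsequence, along which $x^k$ tends to this one solution. Hence $x^k$ converges to it, which is Theorem 1(c).

### D. User Properties

*Proposition 4:* Every limit point has the properties stated in Theorem 1(d).

*Proof:* Let own rate $x$, relay rate $y$ and price $p$ be feasible for user $n$ when the other prices are $\mu_{-n}^*$. Using first $y\le C_n-x$ and then Theorem 1(b), we get

$$\begin{aligned}U_n(x)-\lambda_n^*x+py&\le U_n(x)-(\mu_n^*+\lambda_n^*)x+\mu_n^*C_n+(p-\mu_n^*)y\\&\le U_n(x_n^*)-\lambda_n^*x_n^*+\mu_n^*y_n^*+(p-\mu_n^*)y .\end{aligned}$$

So the gain is at most $(p-\mu_n^*)y$, which is positive only if $p>\mu_n^*$ and $y>0$.

In that case the continuous nonincreasing function $I_n(\cdot,\mu_{-n}^*)$ is at least $y$ on $[\mu_n^*,p]$. If it is elastic with constant $L_n$, its right derivative there is at most $-y/L_n$. By the mean value inequality, it falls by at least $(p-\mu_n^*)y/L_n$ over the interval. It starts at $y_n^*\le C_n$ and stays nonnegative, so $(p-\mu_n^*)y\le L_nC_n$. ■

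This completes the proof of Theorem 1.

## V. Examples

The following examples explain the form of Theorem 1. They play no part in its proof. In each, all users have the same step size and the same initial state.

### A. The External Demand

Take four users, each relaying for the other three, with $C_n=1$ and $U_n(x)=x-x^2/2$. Then $D_n(p)=[1-p]^+$, and the optimal rates are $1/4$. Two natural alternatives to (1) fail here.

First, let $I_n=\sum_{m\in G(n)}D_m(\lambda_m)$, the upper bound mentioned in [1]. At the common price $3/13$ we have $d_n=1/13$ and $I_n=12/13$. For every step size, the algorithm then stays at the suboptimal rates $1/13$.

Second, let the external demand used at step $k$ be the traffic $\sum_{m\in G(n)}x_m^{k-1}$ sent at the previous step. For small $t>0$, put

$$a=\frac{6-13t}{29},\qquad b=\frac{6+16t}{29},\qquad \alpha_n=\frac{29t}{9-92t}.$$

In the state $(\mu_n,x_n)=(a,1-3b)$, the first case of (2) applies and the excess demand is $(9-92t)/29$. In the state $(b,1-4a)$, the second case applies and the excess demand is $-(9-92t)/29$. Since $b-a=t$, the two states alternate. The rates thus oscillate between about $5/29$ and $11/29$ for arbitrarily small step sizes.

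### B. The Lipschitz Condition

Return to (1). Take two users who relay for each other, with $C_n=2$ and $U_n'(x)=1+(1-x)^3$. These utilities are smooth and strictly concave on $[0,2]$, and the optimal rates are $1$. The demand $D_n(p)=1-\sqrt[3]{p-1}$, for $0\le p\le2$, is not Lipschitz.

Let $\alpha_n=t^2/2$ with $t>0$ small. At the common price $(1\pm t^3)/2$ we have $d_n=1\mp t$ and $g_n=\mp2t$, so the price alternates between these two values. In both states, (7) gives $x_n^k=1+t$. Without a Lipschitz constant, part (c) can therefore fail for all small step sizes.

### C. The Net Benefit

In the four-user network with external demand (1), the state $(x_n,y_n,\mu_n)=(1/4,3/4,3/16)$ is stationary. For small $s>0$, one user can deviate to $(1/4+3s,\ 3/4-3s,\ 3/16+s)$ and gain $3s/4-15s^2/2>0$. Some error term is therefore needed in part (d) when $L_n$ is positive.

## VI. Extension to Price Convergence

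Convergence of the prices is not established in [1]. It follows from (5) and (6) by the quasi-Fejér argument known for projected gradient methods [12].

*Proposition 5:* Under the hypotheses of Theorem 1, the whole sequence $(e^k)$ converges.

*Proof:* Fix a limit point $(x^*,y^*,\mu^*)$, and put $a_k=\sum_n(\mu_n^k-\mu_n^*)^2/\alpha_n$. Taking $z=x^*$ in (4) gives $V(\mu^k)\ge W(x^*)=V(\mu^*)$. By (5), it follows that $(\mu^k-\mu^*)\cdot g(\mu^k)\le0$.

Let $\delta=\mu^{k+1}-\mu^k$. For each $n$, either $\delta_n/\alpha_n=g_n(\mu^k)$, or else $\delta_n/\alpha_n>g_n(\mu^k)$ and $\mu_n^{k+1}=0\le\mu_n^*$. Together with (6), this gives

$$\begin{aligned}a_{k+1}-a_k&\le2\sum_n(\mu_n^{k+1}-\mu_n^*)\frac{\delta_n}{\alpha_n}\le2(\mu^{k+1}-\mu^*)\cdot g(\mu^k)\\&\le2\,\delta\cdot g(\mu^k)\le\frac2c\big(V(\mu^k)-V(\mu^{k+1})\big).\end{aligned}$$

So $a_k+\frac2c\big(V(\mu^k)-V(\mu^*)\big)$ is nonincreasing, and both of its terms are nonnegative. As $V$ is continuous, it tends to zero along a subsequence, and hence along the whole sequence. Thus $\mu^k\to\mu^*$, and $e^k=F(\mu^{k-1})$ converges. ■

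## VII. Conclusions

For the external demand (1) and the step size condition of [1], convergence to the social optimum follows from inequality (4), the closed form (7), and compactness. The same inequality shows that the prices converge. Elasticity enters only in bounding what a user can gain by raising its price. We have not treated packet loss along routes, or the battery and interference variants sketched in [1].
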